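# Constraint generation versus linear reformulation for 2-stage robust MILP with recourse of bounded treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage robust mixed-integer linear programs with continuous recourse and budgeted right-hand side uncertainty, when the recourse matrix has bounded treewidth. We assume neither full recourse nor a bound on the coefficients. We first give a constraint generation algorithm which, for a fixed number of integer variables, is polynomial in the input size and in $1/\varepsilon$. Its solution is robust and costs no more than the optimum for deviations enlarged by a factor $1+\varepsilon$. With a continuous first stage and nonnegative right-hand sides, this is a fully polynomial approximation scheme. We then prove, without any complexity assumption, that linear reformulations cannot match this scheme. On instances of treewidth at most 15 and of size polynomial in $1/\varepsilon$, every system of linear constraints which gives the same guarantee for all first-stage cost vectors has $\exp(\Omega(\varepsilon^{-1/2}))$ inequalities. Finally we examine left-hand side uncertainty.

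## 1 Introduction

In a two-stage robust mixed-integer linear program (MILP), some decisions are fixed before the data are known, a continuous recourse is chosen afterwards, and the worst total cost is minimized [6]. With the budgeted uncertainty of Bertsimas and Sim [8] on the right-hand side, the problem is hard to solve [27] and to approximate [19]. A recent classification of its variants is given in [29].

Two families of methods are in use. The first one generates constraints or scenarios [2, 31, 33]. Billionnet, Costa and Poirion [10], whose model we adopt, do so for an arbitrary recourse matrix. Their slave problem is itself a MILP, and they add a large penalty when some first-stage decisions have no feasible recourse. The second family writes a single linear formulation in advance, using affine decision rules [6], lifted rules [21] or variable elimination [34]. The power of affine rules is well understood [7, 17, 25], but the limits of one kind of rule say little about other formulations.

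We compare the two families when the recourse matrix has bounded treewidth. This class contains the multi-period models with a bounded number of variables per period and constraints linking consecutive periods. A bounded number of dense rows and columns may be added. Dynamic programs are known for particular recourse problems of this kind, such as lot-sizing [1] and the operation of a battery [11]. Since dynamic programs usually translate into linear programs [26], one would expect both families to work. Indeed, Bienstock and Muñoz [9] approximate polynomial programs of bounded treewidth by linear programs of size polynomial in $1/\varepsilon$. However, their errors in feasibility and in cost are proportional to the norms of the data. The lower bounds of [18] concern growing treewidth.

We prove two results which, as far as we know, are both new.

- For bounded treewidth and a fixed number of integer variables, constraint generation solves the robust problem in fully polynomial time, up to a factor $1+\varepsilon$ on the deviations. The solution is exactly feasible, whatever the signs and magnitudes of the coefficients (Theorem 1).
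- Already for treewidth 15 and no integer variables, a linear reformulation which does not depend on the first-stage costs needs $\exp(\Omega(\varepsilon^{-1/2}))$ inequalities to do as well (Theorem 2).

The closest analogue that we know concerns the matching polytope, which has no relaxation scheme of fully polynomial size [14]. Our lower bound follows the approach of [32] and the use of unique disjointness in [13, 15, 16, 20]. Those constructions rely on formulations of large treewidth. The new step is to carry an inner product across a small separator without making it available to the formulation.

Section 2 defines the problem. Section 3 treats the recourse problem and Section 4 the robust problem. Section 5 proves the lower bound. Section 6 deals with left-hand side uncertainty and shows that the tolerance cannot be removed. Two proofs are deferred to Annexes 1 and 2.

## 2 A robust problem with recourse of bounded treewidth

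All data are rational, and transpose signs are omitted. Let $A\in\mathbb Q^{T\times p}$, $B\in\mathbb Q^{T\times q}$ and $\bar d\in\mathbb Q^T$. The costs $\alpha,\beta$ and the deviations $\Delta$ are nonnegative, and the budget $\bar\delta\le T$ is a positive integer. For $\theta>0$, put

$$X=\{x\in\mathbb N^{p_1}\times\mathbb R_+^{p-p_1}:\ Cx\ge b\},$$

$$\mathfrak D_\theta=\Big\{d:\ d_t=\bar d_t+\theta\delta_t\Delta_t,\ \ 0\le\delta_t\le1,\ \ \sum_t\delta_t\le\bar\delta\Big\}.$$

We consider the program

$$PR_\theta\left|\begin{array}{ll}\min\limits_{x\in X}\ \alpha x+\max\limits_{d\in\mathfrak D_\theta}\ \min\limits_{y}&\beta y\\&By\ge d-Ax\\&y\in\mathbb R^q_+.\end{array}\right.$$

The problem to solve is $PR_1$. We write $v(PR_\theta)$ for the optimal value. An infeasible minimization has value $+\infty$, so we do not assume the full recourse property of [10].

The *treewidth* of a matrix is that of the bipartite graph joining row $t$ to column $i$ when entry $(t,i)$ is nonzero. We assume that $B$ has treewidth at most a constant $k\ge1$.

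Let $F_\theta$ be the set of pairs $(x,z)$ such that every $d\in\mathfrak D_\theta$ admits a recourse of cost at most $z$. Thus $PR_\theta$ minimizes $\alpha x+z$ over $(x,z)\in F_\theta$ with $x\in X$. To describe $F_\theta$ we use Farkas' lemma, as in [2]. Put

$$M=\begin{pmatrix}B\\ I_q\\-\beta\end{pmatrix},\qquad s(x,z)=(Ax-\bar d,\ 0,\ z),\qquad K=\{\lambda\ge0:\ \lambda M=0\}.$$

Set $\Delta_t=0$ for $t>T$, and define

$$h(\lambda)=\max\Big\{\sum_t\Delta_t\delta_t\lambda_t:\ \delta_t\in\{0,1\},\ \sum_t\delta_t\le\bar\delta\Big\}.$$

This function is nonnegative, convex and positively homogeneous. Let $\mathcal S$ be the set of vertices of $K_1=\{\lambda\in K:\sum_t\lambda_t=1\}$. Then

$$F_\theta=\{(x,z):\ s(x,z)\lambda\ge\theta h(\lambda)\ \text{ for all }\lambda\in\mathcal S\}.\tag{1}$$

For each $\lambda\in\mathcal S$, this is a linear inequality of polynomial encoding size.

## 3 The recourse problem

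To separate the inequalities (1), we maximize $h$ over a section of $K$. We rescale this polytope, replace its equations by a quadratic penalty of polynomial weight, and apply dynamic programming. The next proposition bounds the dimension of the states. We write $\bar S$ for the complement of $S$.

**Proposition 1.** *Fix $k$. Let $E$ be a matrix of treewidth at most $k$, and let $\Pi$ be the orthogonal projector onto its column space. In polynomial time, one can compute a rooted binary tree whose leaves are the rows of $E$, such that*
$$\operatorname{rank}\Pi[\bar S,S]\le k+1$$
*whenever $S$ is the set of leaves below a node.*

*Proof.* Compute a tree decomposition of width at most $k$ [12]. By duplicating bags, make it binary and give each row its own leaf, whose bag contains that row. We obtain the required tree by removing the subtrees without such leaves and contracting the nodes with one child.

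Let $S$ be the set of rows whose leaves lie below a node, and let $W$ be the bag of this node. A column outside $W$ cannot meet both a row of $S\setminus W$ and a row of $\bar S\setminus W$.

Let $V=\{v:vE=0\}$, and let $V_S,V_{\bar S}$ be the subspaces of $V$ supported on $S$ and on $\bar S$. Impose on $v\in V$ the conditions $v_t=0$ for the rows $t\in W$, and $\sum_{t\in S}v_tE_{ti}=0$ for the columns $i\in W$. Then the restriction of $v$ to $S$ belongs to $V$. Hence $V_S\oplus V_{\bar S}$ has codimension at most $|W|\le k+1$ in $V$. The projector $I-\Pi$ onto $V$ is therefore the sum of a block diagonal matrix and a matrix of rank at most $k+1$. □

**Proposition 2.** *Fix $k$. Let $P=\{\lambda\in\mathbb R^m_+:\lambda E=e\}$ be nonempty and bounded, where $E$ has treewidth at most $k$. For $0<\varepsilon\le1$, one can compute $\hat\lambda\in P$ with $(1+\varepsilon)h(\hat\lambda)\ge\max_Ph$, in time polynomial in the input size and in $1/\varepsilon$.*

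*Proof. Scaling.* Maximize each coordinate over $P$. Delete the coordinates which vanish on $P$, and scale the others so that their maximum is 1. Adjust $E$ and $\Delta$ accordingly, and keep the notation $m$. The treewidth does not increase. Now $P\subseteq[0,1]^m$, and the average $c$ of the $m$ maximizers satisfies $c\in P$ and $c_t\ge1/m$.

If no positive weight $\Delta_t$ remains, every point of $P$ is optimal. Otherwise we scale $h$ so that $\max_t\Delta_t=1$. Then $h^*=\max_Ph\ge1$, and $h$ is $m$-Lipschitz for $\|\cdot\|_\infty$. Let $\Pi$ be the projector of the scaled matrix $E$, and put

$$\eta=\varepsilon/8,\qquad\rho=m^4/\eta,\qquad g=\lceil m^3/\eta\rceil,\qquad\zeta=\eta/(4\rho m^2).$$

*Penalty.* Consider the program

$$DP\left|\begin{array}{ll}\max\limits_{v,\delta}&\Phi(v,\delta)=\sum_t\Delta_t\delta_tv_t-\rho\|\Pi(v-c)\|_2^2\\&\sum_t\delta_t\le\bar\delta\\&v\in\{0,\tfrac1g,\dots,1\}^m,\quad\delta\in\{0,1\}^m.\end{array}\right.$$

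The penalty vanishes on $P$. Rounding a maximizer of $h$ to the grid gives

$$v(DP)\ge h^*-m/g-\rho m/g^2\ge h^*-2\eta.\tag{2}$$

Conversely, let $(v,\delta)$ be feasible for $DP$, let $\gamma=\|\Pi(v-c)\|_\infty$, and set

$$\hat\lambda=\frac{v-\Pi(v-c)+m\gamma c}{1+m\gamma}.$$

Both $c$ and $v-\Pi(v-c)$ satisfy $\lambda E=e$, and $m\gamma c_t\ge\gamma$. Thus $\hat\lambda\in P$. Moreover $\|\hat\lambda-v\|_\infty\le2m\gamma$ and $2m^2\gamma\le\rho\gamma^2+\eta$, so

$$h(\hat\lambda)\ge h(v)-2m^2\gamma\ge\Phi(v,\delta)-\eta.\tag{3}$$

*Dynamic programming.* We solve $DP$ within $\eta$ by trimming lists, in the manner of [24], along the tree of Proposition 1. Write $u=v-c$. A partial solution $(v_S,\delta_S)$ has a *count* $\sum_{t\in S}\delta_t$, a *state* $\Pi[\bar S,S]u_S$, and a *value*

$$\Phi_S=\sum_{t\in S}\Delta_t\delta_tv_t-\rho\,u_S\Pi[S,S]u_S.$$

Since $\Pi$ is an orthogonal projector,

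$$\Phi=\Phi_S+\Phi_{\bar S}-2\rho\,u_{\bar S}\Pi[\bar S,S]u_S.\tag{4}$$

At a leaf, all partial solutions are candidates. At an inner node, the candidates are the unions, of count at most $\bar\delta$, of one solution kept at each child. We scan the candidates by decreasing value. We discard a candidate if a solution already kept has the same count and a state within Euclidean distance $\zeta$.

The states lie in a ball of radius $\sqrt m$ in a subspace of dimension at most $k+1$. By comparing volumes, at most $(1+2\sqrt m/\zeta)^{k+1}$ solutions are kept for each count. All numbers have polynomial size, so the time is polynomial.

Start from an optimal solution of $DP$ and go up the tree. Whenever its current restriction to $S$ is discarded, replace this restriction by the solution which caused the discard. By (4), the loss is at most $2\rho m\zeta=\eta/(2m)$. There are fewer than $2m$ nodes, so the best solution kept at the root has value at least $v(DP)-\eta$. By (2) and (3), it yields

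$$h(\hat\lambda)\ge h^*-4\eta\ge(1-\varepsilon/2)h^*\ge h^*/(1+\varepsilon).\qquad\square$$

We can now solve the slave problem.

**Proposition 3.** *Let $B$ have treewidth at most the constant $k$. Given a rational pair $(x,z)$ and $0<\varepsilon\le1$, one can either certify that $(x,z)\in F_1$, or find $\lambda\in\mathcal S$ with $s(x,z)\lambda<(1+\varepsilon)h(\lambda)$. The time is polynomial in the input size and in $1/\varepsilon$.*

*Proof.* Write $s=s(x,z)$. If $K_1$ is empty, then $(x,z)\in F_1$. If $\min_{K_1}s\lambda<0$, we return a minimizing vertex. So assume that $s\lambda\ge0$ on $K$.

By Cramer's rule, we can compute an integer $\Lambda$ of polynomial size such that, for each $\lambda\in\mathcal S$, the number $h(\lambda)-s\lambda$ is either nonpositive or at least $1/\Lambda$. The set

$$P=\Big\{\lambda\in K:\ s\lambda+\frac1\Lambda\sum_t\lambda_t=1\Big\}$$

is nonempty and bounded. Its matrix is obtained from $B$ by adding unit rows, one further row and one column, so it has treewidth at most $k+2$. If $(x,z)\notin F_1$, a multiple of a violating vertex shows that $\max_Ph\ge1$.

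Apply Proposition 2. If $(1+\varepsilon)h(\hat\lambda)<1$, then $(x,z)\in F_1$. Otherwise $(1+\varepsilon)h(\hat\lambda)\ge1>s\hat\lambda$. Take $\hat\delta$ attaining $h(\hat\lambda)$, and return a vertex of $K_1$ which maximizes the linear function $(1+\varepsilon)\sum_t\Delta_t\hat\delta_t\lambda_t-s\lambda$. This maximum is positive. □

The constant $\Lambda$ plays the role of the bound on the dual variables in [10]. Here only its logarithm affects the running time.

## 4 Solving the robust problem

Proposition 3 can be inserted in the usual constraint generation loop.

**Algorithm 1** Constraint generation with a polynomial slave problem

1. Set $\mathcal S'\leftarrow\emptyset$.
2. Solve the master problem
$$\left|\begin{array}{ll}\min&\alpha x+z\\&s(x,z)\lambda\ge(1+\varepsilon)h(\lambda),\quad\lambda\in\mathcal S'\\&x\in X,\ z\ge0.\end{array}\right.$$
If it is infeasible, report that $PR_{1+\varepsilon}$ is infeasible.
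3. Apply Proposition 3 to its solution $(x,z)$. If $(x,z)$ is certified, return it.
4. Add the vertex found to $\mathcal S'$ and go to 2.

The master problem is a relaxation of $PR_{1+\varepsilon}$, and $\mathcal S$ is finite. Hence the algorithm terminates for any $p_1$, and a returned pair is robust with cost at most $v(PR_{1+\varepsilon})$. To bound the total time, we keep the same cuts but choose the trial points differently.

**Theorem 1.** *Fix $k$ and $p_1$, and let $B$ have treewidth at most $k$. For $0<\varepsilon\le1$, there is an algorithm, polynomial in the input size and in $1/\varepsilon$, which either proves that $PR_{1+\varepsilon}$ is infeasible, or returns $(x,z)\in F_1$ with $x\in X$ and*

$$v(PR_1)\le\alpha x+z\le v(PR_{1+\varepsilon}).$$

*If $p_1=0$, $\bar d\ge0$ and $b\ge0$, then $v(PR_{1+\varepsilon})\le(1+\varepsilon)v(PR_1)$, so the algorithm is a fully polynomial approximation scheme for $PR_1$.*

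*Proof.* We may assume that $1/\varepsilon$ is an integer. Put $v=v(PR_{1+\varepsilon})$. The inequalities (1) have polynomial size. Hence there is a polynomially bounded $\ell$ with the following property [30, Chapter 17]: if $v$ is finite, it is attained with $x\le2^\ell$, and its numerator and denominator are at most $2^\ell$.

For a rational $\tau$, define

$$Q_\tau=\{(x,z)\in F_{1+\varepsilon}:\ Cx\ge b,\ 0\le x\le2^\ell,\ z\ge0,\ \alpha x+z\le\tau\}.$$

Call $(x,z)$ *good* if $x\in X$, $\alpha x+z\le\tau$, and Proposition 3 certifies it. We build a polynomial test which either finds a good point or proves that $v>\tau$.

First fix the integer variables to a vector $\xi$. The ellipsoid method decides in polynomial time whether a polyhedron is empty, given a separation oracle and a bound on the size of its inequalities [22, Chapter 6]. We run it on the corresponding slice of $Q_\tau$. We answer a query by checking the explicit constraints and then calling Proposition 3, and we stop at the first good query.

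Suppose that no query is good, so that each one is cut off. These answers are correct for the empty set, and the method therefore declares emptiness. They are also correct for the slice defined by the returned inequalities alone, which is thus empty. By Farkas' lemma, at most $p+2$ of these inequalities have a nonnegative combination which involves only the integer variables and is violated by $\xi$. The multipliers can be chosen as subdeterminants. We obtain an inequality valid for $Q_\tau$, whose size has a polynomial bound independent of $\xi$.

Annex 1 shows that polynomially many vectors $\xi$ suffice to find a good point, or to prove that all integer slices are empty. This completes the test.

Apply the test with $\tau=2^\ell$. If it proves $v>\tau$, then $PR_{1+\varepsilon}$ is infeasible. Otherwise, bisection from $[-1,2^\ell]$ gives $\tau_-<v$ and a good point of cost at most $\tau_+$, where $\tau_+-\tau_-<2^{-2\ell}$. The interval $(\tau_-,\tau_+]$ contains at most one fraction $\tau$ of denominator at most $2^\ell$. We compute it by continued fractions and test it. A good point found in this test costs at most $\tau\le v$. If there is no such fraction, or if the test proves $v>\tau$, then $v>\tau_+$ and the previous good point suffices.

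Finally, let $p_1=0$, $\bar d\ge0$ and $b\ge0$. Multiplying a solution of $PR_1$ and all its recourses by $1+\varepsilon$ gives a solution of $PR_{1+\varepsilon}$. □

## 5 The size of linear reformulations

### 5.1 The lower bound

In this section

$$A=I_T,\qquad B=(E,\,-E),\qquad\beta=0,\qquad\bar d=0,\qquad X=\mathbb R^T_+.$$

There are no constraints $Cx\ge b$, and we reuse the letter $b$. Keeping only the first $T$ multipliers, we now write $K=\{\lambda\in\mathbb R^T_+:\lambda E=0\}$. The robust problem is to minimize $\alpha x$ over

$$F=\{x\in\mathbb R^T_+:\ x\lambda\ge h(\lambda)\ \text{ for all }\lambda\in K\}.$$

A *linear reformulation* is a system of linear equations and inequalities, in $x$ and in any number of further continuous variables, whose projection $G$ on $x$ is contained in $F$. Its coefficients may be arbitrary real numbers. It has *accuracy* $\varepsilon$ if

$$\min_{x\in G}\alpha x\le(1+\varepsilon)\min_{x\in F}\alpha x\qquad\text{for every }\alpha\ge0.$$

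The linear programs given by affine rules, by rules on a fixed lifting or partition, and by variable elimination are all linear reformulations.

**Theorem 2.** *For every $n\ge2$, there is an instance of the above form with $T=O(n^3\log n)$, encoding size polynomial in $n$, and $B$ of treewidth at most 15, such that every linear reformulation of accuracy $\varepsilon=1/(100n^2)$ has at least*

$$e^{n/48}-T-2$$

*inequalities.*

For the same instances and the same $\varepsilon$, Theorem 1 finds a $(1+\varepsilon)$-optimal solution in time polynomial in $n$ and in the size of $\alpha$.

### 5.2 The instances

We describe $E$ through the variables and equations of $K$. Put

$$\omega=20n+1,\qquad Q=10n^2,\qquad L=\lceil\log_2(Q\omega^n)\rceil.$$

There are three global variables $\lambda_0,\sigma,\tau$. The other variables form $2n+1$ *registers*: register $0$, and registers $(i,e)$ for $1\le i\le n$ and $e\in\{0,1\}$. A register represents $n$ bits, each carrying a label of $L$ binary digits.

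Register $r$ has variables $\lambda^r_{je}$ and $\lambda^r_{jelc}$, where $1\le j\le n$, $0\le l<L$ and $e,c\in\{0,1\}$. Its *mass* is $\mu^0=\lambda_0$ for register $0$, and $\mu^{(i,e)}=\lambda^0_{ie}$ otherwise. For all indices, we impose

$$\lambda^r_{j0}+\lambda^r_{j1}=\mu^r,\qquad\lambda^r_{jel0}+\lambda^r_{jel1}=\lambda^r_{je}.\tag{5}$$

The two *outputs* of a register are the linear forms

$$\sigma^r=\sum_j\omega^{-j}\lambda^r_{j1},\qquad\tau^r=\sum_{j,e,l}2^l\lambda^r_{jel1}.$$

We impose

$$\sigma^0=\sigma,\qquad\tau^0=\tau,\tag{6}$$

$$\sigma^{(i,0)}+\sigma^{(i,1)}=\sigma,\qquad\tau^{(i,0)}+\tau^{(i,1)}=\tau,\qquad i=1,\dots,n.\tag{7}$$

The deviation is 1 on the $2n$ coordinates $\lambda^0_{ie}$ and 0 elsewhere, and $\bar\delta=n$. All the pairs $(\lambda^0_{i0},\lambda^0_{i1})$ have sum $\lambda_0$, so on $K$ we have

$$h(\lambda)=n\lambda_0-\sum_i\min(\lambda^0_{i0},\lambda^0_{i1}).\tag{8}$$

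The bounds on $T$ and on the encoding size are immediate. Let us check the treewidth. Each variable is a row of $B$, and each equation gives two columns. Remove $\lambda_0,\sigma,\tau$ and the four columns of (6). The graph splits into one part for each $i$. In this part, remove $\lambda^0_{i0},\lambda^0_{i1}$ and the four columns of (7). Every remaining 2-connected block is a $K_{2,2}$ or a $K_{2,3}$, and has treewidth 2. Thus $B$ has treewidth at most $7+6+2=15$.

We now construct a family of robust solutions. Take $a\in\{0,1\}^n$, and $u_{ij}\in\{0,\dots,Q-1\}$ for $i>j$. Define

$$\ell_j(e)=\sum_{i>j}\omega^{i-j}(u_{ij}+a_ie),\qquad\tilde a_j=\sum_{i\le j}\omega^{i-j}a_i.$$

The labels $\ell_j(e)$ are integers in $[0,2^L)$, and

$$a_j\le\tilde a_j\le a_j+\frac1{20n}.\tag{9}$$

Call the variable $\lambda^r_{jelc}$ *forbidden* if $c$ is not the $l$-th binary digit of $\ell_j(e)$. Define also the linear form

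$$f(\lambda)=\lambda_0-2\sum_j\tilde a_j\lambda^0_{j1}+\sum_{i,j}\tilde a_i\tilde a_j\lambda^{(i,1)}_{j1}.$$

**Proposition 4.** *For each $(a,u)$, there is $x^{a,u}\in F$ such that*
$$x^{a,u}\lambda=n\lambda_0+\frac{f(\lambda)}{4n}$$
*for every $\lambda\in K$ whose forbidden variables vanish.*

*Proof.* We first show that such a vector $\lambda$ satisfies

$$n\lambda_0+\frac{f(\lambda)}{4n}\ge h(\lambda).\tag{10}$$

If $\lambda_0=0$, then $\lambda=0$. So assume that $\lambda_0=1$. In every register,

$$\tau^r=\sum_{j,e}\ell_j(e)\lambda^r_{je}=\mu^r\sum_j\ell_j(0)+\sum_j\lambda^r_{j1}\sum_{i>j}\omega^{i-j}a_i.$$

It follows that

$$\sum_j\tilde a_j\lambda^r_{j1}=\Big(\sum_i\omega^ia_i\Big)\sigma^r-\tau^r+\Big(\sum_j\ell_j(0)\Big)\mu^r.\tag{11}$$

Put $b_j=\lambda^0_{j1}\in[0,1]$. The masses and outputs of registers $(i,0)$ and $(i,1)$ add up to those of register $0$. Hence (11) gives

$$\sum_j\tilde a_j\lambda^{(i,0)}_{j1}+\sum_j\tilde a_j\lambda^{(i,1)}_{j1}=\tilde ab.$$

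Since $\tilde a_j\le2$, the first sum is at most $2n(1-b_i)$. The second sum is therefore at least $b_i\,\tilde ab-2n(1-b_i)$. Being nonnegative, it is also at least $b_i\,\tilde ab-2nb_i$. Thus

$$\sum_j\tilde a_j\lambda^{(i,1)}_{j1}\ge b_i\,\tilde ab-2n\min(b_i,1-b_i).$$

Multiplying by $\tilde a_i$ and summing over $i$, we obtain

$$f(\lambda)\ge(1-\tilde ab)^2-4n\sum_i\min(b_i,1-b_i).$$

Together with (8), this proves (10).

In the form $n\lambda_0+f(\lambda)/(4n)$, substitute $\lambda_0-\lambda^0_{j0}$ for each $\lambda^0_{j1}$. This does not change its values on $K$. All its coefficients become nonnegative, that of $\lambda_0$ being at least $n-1$. Add $H\ge0$ times the sum of the forbidden variables, and let $x^{a,u}$ be the resulting vector of coefficients.

By (10), the inequality $x^{a,u}\lambda\ge h(\lambda)$ holds on the extreme rays of $K$ whose forbidden variables vanish. For $H$ large enough, it holds on the finitely many other extreme rays. Since $h$ is convex and positively homogeneous, it holds on $K$. □

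Next we construct valid inequalities. Take $b\in\{0,1\}^n$, and $w_{ij}\in\{1,\dots,Q-1\}$ for $i>j$. Define $\lambda^{b,w}$ as follows. Set $\lambda_0=1$. In register $0$ and in the registers $(i,b_i)$, set $\lambda^r_{jb_j}=1$, and set $\lambda^r_{jb_jlc}=1$ when $c$ is the $l$-th binary digit of $\sum_{i'>j}\omega^{i'-j}w_{i'j}$. All other register variables are zero, and $\sigma,\tau$ are given by (6).

Then $\lambda^{b,w}\in K$ and $h(\lambda^{b,w})=n$. Hence $x\lambda^{b,w}\ge n$ is valid for $F$.

We say that $(a,u)$ and $(b,w)$ *match* if

$$w_{ij}=u_{ij}+a_ib_j\qquad\text{for all }i>j.$$

In this case $\lambda^{b,w}$ uses no variable forbidden by $(a,u)$, and Proposition 4 gives

$$x^{a,u}\lambda^{b,w}=n+\frac{(1-\tilde ab)^2}{4n}.\tag{12}$$

### 5.3 Proof of the lower bound

Equation (12) contains a perturbation of the unique disjointness matrix $(1-ab)^2$. The known bounds for this matrix do not apply, because (12) holds only for matching pairs, and matching correlates the two sides. The following proposition, proved in Annex 2, shows that this correlation does not help. It uses the fact that only products $a_ib_j$ with $i>j$ occur in the matching condition.

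**Proposition 5.** *Let $Z(a,u;b,w)=\sum_{\nu=1}^N\varphi_\nu(a,u)\psi_\nu(b,w)$, where all $\varphi_\nu$ and $\psi_\nu$ are nonnegative. Suppose that, on matching pairs,*

$$\tfrac45\le Z\le1\ \text{ if }ab=0,\qquad Z\le\tfrac1{16}\ \text{ if }ab=1.$$

*Then $N\ge e^{n/48}-1$.*

*Proof of Theorem 2.* Consider a reformulation of accuracy $\varepsilon=1/(100n^2)$ with $N_0$ inequalities. The polyhedron $G'=G+\mathbb R^T_+$ is the projection of a system with $N_0+T$ inequalities, and

$$(1+\varepsilon)F\subseteq G'\subseteq F.$$

Indeed, a point of $(1+\varepsilon)F$ outside $G'$ could be separated from $G'$ by some $\alpha\ge0$, which would contradict the accuracy.

We now use the argument of Yannakakis [32]. Lift each point $(1+\varepsilon)x^{a,u}$ to a solution of this system. By Farkas' lemma, on the solutions of the system, the function $x\lambda^{b,w}-n$ is a nonnegative combination of the $N_0+T$ slacks and of the constant 1. Therefore

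$$Z=\frac{25}{26}\cdot\frac{4n}{1+\varepsilon}\Big((1+\varepsilon)x^{a,u}\lambda^{b,w}-n\Big)$$

is a sum of $N_0+T+1$ products as in Proposition 5. On matching pairs, (12) gives

$$Z=\frac{25}{26}\Big(\frac1{25(1+\varepsilon)}+(1-\tilde ab)^2\Big).$$

By (9), we have $0\le\tilde ab-ab\le1/20$. If $ab=0$, then $\frac45<\frac{25}{26}\big(\frac{19}{20}\big)^2\le Z\le1$. If $ab=1$, then $Z\le\frac1{25}+\frac1{400}<\frac1{16}$. Hence $N_0+T+1\ge e^{n/48}-1$. □

The two theorems are compatible because the states of the dynamic program in Section 3 are computed after a rescaling which depends on $x$. A reformulation has to serve all vectors $x$ at once.

A few additional binary variables do not remove the obstacle. With $\kappa$ of them and $N_0$ inequalities, the closed convex hull has a linear formulation with at most $2^\kappa(N_0+1)$ inequalities [3], so the bound remains exponential for $\kappa=o(n)$. Theorem 2 does not cover semidefinite formulations, and it leaves open whether polynomial size is possible for each fixed $\varepsilon$.

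## 6 Some generalizations and their limits

### 6.1 Uncertain first-stage columns

As in [10], let a column $i$ of $A$ have entries $\bar A_{ti}-\theta\gamma_{ti}\Gamma_{ti}$, where $\Gamma\ge0$, $0\le\gamma_{ti}\le1$ and $\sum_t\gamma_{ti}\le\bar\gamma_i$ for a positive integer $\bar\gamma_i$. For $x\ge0$, the function $h$ in (1) becomes $h+\sum_ix_ih_i$. Here $h_i$ is defined like $h$, with weights $\Gamma_{ti}$ and budget $\bar\gamma_i$. The inequalities (1) remain linear in $(x,z)$.

Suppose that a fixed number $p'$ of columns are uncertain. In Proposition 2 we keep $p'+1$ counts instead of one. The Lipschitz constant becomes $(p'+1)m$, which changes $\rho$ and $g$ by constant factors. Proposition 3 and Theorem 1 follow as before.

### 6.2 Exact values and uncertain recourse columns

The columns of $B$ can be made uncertain in the same way, with entries $\bar B_{ti}-\theta\phi_{ti}\Phi_{ti}$ and one budget per column. Suppose that $A$ and $d$ are certain, and that each column of $B$ has budget 1 and at most two uncertain entries.

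The matrix $\bar B-\Phi$ is at least as unfavourable as every scenario for $\theta=1$, and it is itself a scenario for $\theta=2$. One deterministic problem thus gives a robust solution of cost at most $v(PR_2)$. The second part of the next proposition shows that this factor 2 cannot be improved unless $\mathrm P=\mathrm{NP}$. The first part shows that, in general, the tolerance in Theorem 1 cannot be replaced by a factor on the cost.

**Proposition 6.** *The following problems are NP-hard, even with no first-stage variables, full recourse, and a recourse matrix of treewidth at most 5.*

1. *With right-hand side uncertainty, decide whether $v(PR_1)>0$.*
2. *With uncertain columns of $B$ as above, and for any fixed rational $\varepsilon\in(0,1)$, distinguish $v(PR_1)=1$ from $v(PR_{2-\varepsilon})=0$.*

*Proof.* Take an instance of Subset Sum with positive integers $c_1,\dots,c_n$ and target $c_0$. Put $\gamma=1/\sum_{i\ge1}c_i$. Choose $B$ and $\beta\ge0$ so that the dual constraints $\lambda B\le\beta$ read

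$$\lambda_0\le1,\qquad\lambda_{i0}+\lambda_{i1}=\lambda_0\ \ (1\le i\le n),\qquad\sum_{i\ge1}c_i\lambda_{i1}=c_0\lambda_0.$$

The dual polyhedron is bounded and contains 0, which gives full recourse. Write $r(\lambda)=\sum_i\min(\lambda_{i0},\lambda_{i1})$. A solution of Subset Sum gives a dual point with $\lambda_0=1$ and $r(\lambda)=0$. Conversely, if $r(\lambda)<\gamma\lambda_0$, then rounding $\lambda/\lambda_0$ changes the weighted sum by less than 1, and so yields a solution.

For part 1, put deviation 1 on the coordinates $\lambda_{ie}$ and take $\bar\delta=n$. Let $\bar d$ equal $\gamma-n$ on the coordinate $\lambda_0$ and 0 elsewhere. Then $v(PR_1)=\max_\lambda(\gamma\lambda_0-r(\lambda))$, which is positive exactly when there is a solution.

For part 2, let the dual objective be $\lambda_0$. Put $\kappa=1-\varepsilon$, and let $J$ be the smallest integer with $n\kappa^J<\gamma$. For each $i$ and each integer $l$ with $|l|\le J$, add a column of cost 0 with nominal entries $1$ and $\kappa^l$ in the rows of $\lambda_{i0}$ and $\lambda_{i1}$. Its deviations equal its nominal entries. The adversary can satisfy the dual constraint of this column if and only if

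$$\lambda_{i0}+\kappa^l\lambda_{i1}\le\theta\max(\lambda_{i0},\kappa^l\lambda_{i1}).$$

A solution of Subset Sum satisfies these conditions with $\theta=1$, and gives $v(PR_1)=1$. For $\theta=2-\varepsilon$, the conditions exclude the ratio $\lambda_{i0}/\lambda_{i1}$ from all the intervals $(\kappa^{l+1},\kappa^{l-1})$, which cover $[\kappa^J,\kappa^{-J}]$. Hence $r(\lambda)\le n\kappa^J\lambda_0$. If there is no solution, this forces $\lambda_0=0$, and $v(PR_{2-\varepsilon})=0$.

In both cases, removing $\lambda_0$ and the two columns of the subset sum equation leaves isolated vertices and graphs $K_{2,t}$. The treewidth is thus at most 5. □

## Annex 1: searching over a fixed number of integer variables

Fix $p_1$, and let $\Xi$ be a set of integer points in $[0,2^\ell]^{p_1}$. Suppose that an oracle, given an integer point $\xi$ of this box, either accepts it, or returns an inequality of size at most $\ell'$ which is valid for $\Xi$ and violated by $\xi$. We show how to find an accepted point, or prove that $\Xi=\emptyset$, in time polynomial in $\ell$ and $\ell'$. The argument is a variant of Lenstra's method, close to [28]. In Theorem 1, $\Xi$ indexes the nonempty integer slices of $Q_\tau$, and acceptance means that a good point has been found.

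We use two classical results.

- In fixed dimension, one can find in polynomial time either an integer point of a rational polytope, or a nonzero integer direction in which its width is at most a constant $\omega_0$ [30, Theorem 18.7].
- A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [23].

We proceed by induction on the dimension, the case of dimension 0 being one query. Let $R$ be the initial polytope, cut by the inequalities returned so far. If $R$ is empty, we stop. If it is not full-dimensional, we recurse on the integer points of its affine hull. Otherwise we compute its centroid $g$ and apply the first result to $R'=(g+R)/2$.

If we obtain a direction, then $R$ has width at most $2\omega_0$ in that direction. Its integer points lie on at most $2\omega_0+1$ hyperplanes, and we recurse on each of them.

If we obtain an integer point $\xi=(g+r)/2$, with $r\in R$, we query it. The body $(r+R)/2$ is contained in $R$ and has centroid $\xi$. A returned inequality therefore removes at least a fraction $2^{-p_1}/e$ of the volume of $R$.

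A full-dimensional polytope defined by inequalities of polynomial size has volume at least $2^{-\mathrm{poly}(\ell,\ell')}$. Hence only polynomially many cuts occur before we stop or recurse. The recursion has bounded depth and bounded branching, so the total time is polynomial. □

## Annex 2: proof of Proposition 5

We use the information-theoretic method of [5, 15, 16]. The conditioning on a suffix of one input and a prefix of the other is taken from direct sum arguments such as [4]. It is what allows us to handle the matching condition. Information is measured in nats.

Choose the pairs $(a_j,b_j)$ independently and uniformly in $\{00,01,10\}$. Independently of them, choose the $u_{ij}$ independently and uniformly in $\{0,\dots,Q-1\}$. Set

$$w_{ij}=u_{ij}+a_ib_j\bmod Q.$$

Extend $\psi_\nu$ by 0 when some $w_{ij}$ is zero. If no $w_{ij}$ is zero, then no reduction modulo $Q$ has occurred, and the two sides match. Thus $\sum_\nu\varphi_\nu\psi_\nu\le1$ always.

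Define a random index $J\in\{0,\dots,N\}$. Given $(a,u,b,w)$, it equals $\nu\ge1$ with probability $\varphi_\nu(a,u)\psi_\nu(b,w)$, and it equals 0 otherwise. Given $(a,b)$, the vector $w$ is uniform, so it has a zero entry with probability at most $n^2/(2Q)=1/20$. Hence

$$\Pr[J\ge1\mid a,b]\ge\frac{19}{20}\cdot\frac45>\frac34.\tag{13}$$

By the chain rule,

$$\sum_{j=1}^n\Big(I(J;a_j\mid a_{>j},b,w)+I(J;b_j\mid b_{<j},a,u)\Big)\le2\ln(N+1).\tag{14}$$

We show that each term of this sum is at least $1/24$.

Fix $j$, and put

$$W=\big(a_{>j},\ b_{<j},\ (u_{il})_{i>j},\ (w_{il})_{i\le j}\big),$$

where always $l<i$. For $(e,e')\in\{0,1\}^2$, consider the same experiment with $(a_j,b_j)$ set to $(e,e')$. Given $(a,b)$, the last two components of $W$ are jointly uniform. Therefore the law of $W$ does not depend on $(e,e')$. Moreover, given $W$, the vectors $a_{<j}$ and $b_{>j}$ are independent, and their laws do not depend on $(e,e')$.

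The pair $(a,u)$ is a function of $(W,a_{<j},e)$. Indeed, for $l<i\le j$ we have $u_{il}=w_{il}-a_ib_l\bmod Q$, and $b_l$ belongs to $W$. Likewise, $(b,w)$ is a function of $(W,b_{>j},e')$, since for $i>j$ both $u_{il}$ and $a_i$ belong to $W$. For $\nu\ge1$, we thus have a factorization

$$P_{ee'}(W,\nu):=\Pr[W]\ \mathbb E_{ee'}[\varphi_\nu\psi_\nu\mid W]=\Pr[W]\,U_e(W,\nu)\,V_{e'}(W,\nu).$$

In particular $P_{01}P_{10}=P_{00}P_{11}$ pointwise.

The total mass of $P_{00}$ is at most 1. That of $P_{11}$ is at most $1/16$, because $ab=1$ in that experiment. By the Cauchy–Schwarz inequality,

$$\sum_{W,\ \nu\ge1}\min(P_{01},P_{10})\le\sum_{W,\ \nu\ge1}\sqrt{P_{00}P_{11}}\le\frac14.\tag{15}$$

For $(e,e')\ne(1,1)$, let $\mathcal L_{ee'}$ be the law of $(W,J)$ given $(a_j,b_j)=(e,e')$. Its restriction to $J\ge1$ is $P_{ee'}$. By (13) and (15), the total variation distance between $\mathcal L_{01}$ and $\mathcal L_{10}$ is at least $1/2$. Let $t_1$ and $t_2$ be the distances from $\mathcal L_{00}$ to $\mathcal L_{10}$ and to $\mathcal L_{01}$. Then $t_1+t_2\ge1/2$.

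The event $b_j=0$ has probability $2/3$. Given this event, $a_j$ is uniform and independent of $(a_{>j},b,w)$. Furthermore, $W$ is a function of $(a_{>j},b,w)$. Hence

$$I(J;a_j\mid a_{>j},b,w)\ \ge\ \frac23\,I(W,J;a_j\mid b_j=0)\ \ge\ \frac23\cdot\frac{t_1^2}2.$$

The last step is Pinsker's inequality, since $\mathcal L_{00}$ and $\mathcal L_{10}$ are both at distance $t_1/2$ from their average.

The variable $W$ is also a function of $(b_{<j},a,u)$. Conditioning on $a_j=0$ gives, in the same way, $I(J;b_j\mid b_{<j},a,u)\ge t_2^2/3$. Each term of (14) is therefore at least $(t_1^2+t_2^2)/3\ge1/24$. We conclude that $2\ln(N+1)\ge n/24$. □
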